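# AUGMENTED LAGRANGIAN METHODS NEAR A DEGENERATE PROBLEM: MULTIPLIER DRIFT, CONVEX RELAXATION AND PENALTY THRESHOLDS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The augmented Lagrangian method with a large fixed penalty parameter $\rho$ converges locally under the second-order sufficient condition, with no constraint qualification. We ask what becomes of this property when the constraints are shifted by a small vector $\varepsilon d$. We assume that second derivatives are locally Lipschitz and that subproblems are minimized exactly over a fixed ball. When $1/\rho$ and $\rho\varepsilon$ are small, the iterates first come within $O(\varepsilon)$ of the unperturbed solution. The multipliers then drift, following a gradient projection method for the dual of a quadratic model of the perturbed problem. If the dual solution set is nonempty and bounded, time averages of the primal iterates approximately solve the convex relaxation of the model. If in addition the model has a duality gap, the multipliers do not converge. For $C^3$ equality-constrained problems with a rank-deficient Jacobian, under regularity conditions that hold generically when the model is feasible, we find the exact order of the penalty parameter needed for convergence. It is $\varepsilon^{-1/2}$ if there is no duality gap and $\varepsilon^{-1}$ if there is one. Only the first case occurs when the rank deficiency is one or two.

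**Key words.** Augmented Lagrangian, method of multipliers, degenerate constraints, second-order sufficiency, perturbation, semidefinite relaxation.

**AMS subject classifications.** 90C30, 90C31, 90C22, 65K05.

## 1. Introduction.

Let $f:\mathbb R^n\to\mathbb R$ and $g:\mathbb R^n\to\mathbb R^m$ have locally Lipschitz second derivatives. For a unit vector $d\in\mathbb R^m$ and a small $\varepsilon\ge0$, we study the problem

$$
\begin{array}{ll}\min & f(x)\\ \text{s.t.} & g_i(x)+\varepsilon d_i=0,\quad i=1,\dots,l,\\ & g_i(x)+\varepsilon d_i\le0,\quad i=l+1,\dots,m.\end{array}\tag{1.1}
$$

Let $\Pi_Q$ be the projection onto $Q=\mathbb R^l\times\mathbb R_+^{m-l}$. The augmented Lagrangian of (1.1) is

$$
\bar L_\varepsilon(x,\mu;\rho)=f(x)+\frac1{2\rho}\Big(\|\Pi_Q(\mu+\rho(g(x)+\varepsilon d))\|^2-\|\mu\|^2\Big).\tag{1.2}
$$

The method of multipliers [13, 21] with a fixed penalty parameter $\rho>0$ is

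$$
x^{k+1}\in\operatorname*{argmin}_{x\in X}\bar L_\varepsilon(x,\mu^k;\rho),\qquad \mu^{k+1}=\Pi_Q\big(\mu^k+\rho(g(x^{k+1})+\varepsilon d)\big).\tag{1.3}
$$

Here $X$ is a closed ball around the solution of interest. It is specified in Section 2 and does not depend on $\varepsilon$ or $\rho$.

The following objects refer to the unperturbed problem, $\varepsilon=0$. Let $L(x,\mu)=f(x)+\langle\mu,g(x)\rangle$. Let $\bar x$ be a stationary point, $\mathcal M$ its set of Lagrange multipliers, and $\mathcal I=\{i\mid g_i(\bar x)=0\}$. Put $G=g'(\bar x)$ and $H(\mu)=\frac{\partial^2L}{\partial x^2}(\bar x,\mu)$. The critical cone is

$$
\mathcal C=\{u\mid \langle f'(\bar x),u\rangle\le0,\ \ (Gu)_i=0\ (i\le l),\ \ (Gu)_i\le0\ (i\in\mathcal I,\ i>l)\}.
$$

Since $\mathcal M\neq\emptyset$, the first inequality is an equality on $\mathcal C$. We assume throughout that some $\bar\mu\in\mathcal M$ satisfies the second-order sufficient condition (SOSC)

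$$
H(\bar\mu)[u,u]>0\qquad\forall u\in\mathcal C\setminus\{0\}.\tag{1.4}
$$

Fernández and Solodov [11] proved that, for $\varepsilon=0$, condition (1.4) alone gives linear convergence of (1.3) when $\mu^0$ is close to $\bar\mu$ and $\rho$ is large. Later work replaced (1.4) by noncriticality for equality constraints [17] and treated composite problems [12, 25]. Each of these results concerns one fixed problem, on which the penalty threshold depends. In the classical setting [5] this is harmless, because linear independence and strong second-order sufficiency persist under perturbation, with uniform constants [22]. Degeneracy is different: an arbitrarily small shift of the constraints can collapse $\mathcal M$ to a single point far from $\bar\mu$.

This suggests a question that does not seem to have been raised. *Does a penalty parameter that works for a degenerate problem also work for its neighbors? If not, what does the method compute, and how large must the parameter be?*

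The answer is governed by a quadratic model. Substituting $x=\bar x+\sqrt\varepsilon\,u+\varepsilon w$ into (1.1) leads to

$$
\begin{array}{ll}\displaystyle\min_{u\in\mathcal C,\ w\in\mathbb R^n} & \langle f'(\bar x),w\rangle+\frac12f''(\bar x)[u,u]\\[2pt] \text{s.t.} & d_i+(Gw)_i+\frac12g_i''(\bar x)[u,u]\ \begin{cases}=0,& i\le l,\\ \le0,& i\in\mathcal I,\ i>l.\end{cases}\end{array}\tag{1.5}
$$

The *relaxation* of (1.5) replaces $uu^\top$ by a matrix $U$ in the convex cone generated by $\{uu^\top\mid u\in\mathcal C\}$. For equality constraints this is Shor's semidefinite relaxation [26]. The Lagrangian dual of both problems is

$$
\max_{\nu\in S}\ \langle d,\nu\rangle,\qquad S=\{\nu\in\mathcal M\mid H(\nu)[u,u]\ge0\ \ \forall u\in\mathcal C\}.\tag{1.6}
$$

We write $\vartheta_P\ge\vartheta_D$ for the optimal values of (1.5) and (1.6), and $S^*$ for the solution set of (1.6).

Our first results hold for general constraints, with $\mu^0$ near $\bar\mu$ and with $1/\rho$ and $\rho\varepsilon$ small. For a number of iterations of order $1/(\rho\varepsilon)$, the method converges as in [11] up to an error $O(\varepsilon)$. On the same time scale, the multipliers follow the gradient projection method for (1.6) with stepsize $\rho\varepsilon$ (Theorem 3.3). If $S^*$ is nonempty and bounded, they end up near $S^*$, and time averages of the primal iterates approximately solve the relaxation. If also $\vartheta_P>\vartheta_D$, the feasibility-complementarity residual never falls below a fixed multiple of $\varepsilon$ (Theorem 3.4).

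Our main result, Theorem 3.6, concerns $C^3$ equality-constrained problems and directions $d\notin\operatorname{im}G$ for which the model is regular. Regularity holds generically when the model is feasible. The penalty threshold is then of exact order

$$
\varepsilon^{-1/2}\quad\text{if }\vartheta_P=\vartheta_D,\qquad\qquad \varepsilon^{-1}\quad\text{if }\vartheta_P>\vartheta_D.
$$

Below a small multiple of this quantity, the iterates stay infeasible by a multiple of $\varepsilon$. Above a large multiple, the method converges from any prescribed bounded set of starting multipliers. Thus the threshold is finite at the degenerate problem but unbounded among its nondegenerate neighbors.

Several ingredients have precedents. Models such as (1.5) are standard in sensitivity analysis [3], [6, Chap. 4], and the link between marginal values and second-order multipliers goes back to [24]. The method of multipliers on infeasible convex problems is analyzed in [7, 9]. Its dual behavior on a fixed degenerate problem is studied in [16, 18], and slow drift of a splitting method on degenerate semidefinite programs in [19]. Drift followed by bursts is familiar in adaptive control [1]. Oscillations whose averaged effect is a projected gradient motion also occur for gradient descent at the edge of stability [10]. We know of no earlier result that connects the iterates (1.3) with the relaxation of (1.5), or that determines the thresholds above.

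Section 2 rewrites the perturbed iteration and outlines the argument. Section 3 contains the main proofs. Section 4 treats genericity, gives examples, and compares the results with the classical theory.

As for notation, $B$ is the closed Euclidean unit ball, $Q^\circ$ is the polar cone of $Q$, and $\Pi_K$ is the projection onto a closed convex set $K$. The letters $c,C$ denote positive constants that may change from line to line. They, and the constants in $O(\cdot)$, never depend on $\varepsilon$, $\rho$, $k$, or the choice of minimizers in (1.3).

## 2. The perturbed iteration and preliminary considerations.

From now on $\bar x=0$, $f(0)=0$ and $\varepsilon>0$. We use two consequences of (1.4) from [11].

First, by [11, Proposition 3.1], there are $\delta,\gamma,\eta_0,\rho_0>0$ such that

$$
\bar L_0(x,\hat\mu;\rho_0)\ge\gamma\|x\|^2\qquad\forall x\in\delta B,\quad\forall\hat\mu\in\mathcal M\cap(\bar\mu+\eta_0B).\tag{2.1}
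$$

We take $X=\delta B$ in (1.3).

Second, by [11, (2.14), (2.16)], there is $\tau_0>0$ with the following property. If $(x,y,\mu)$ is close enough to $(0,0,\bar\mu)$, $\frac{\partial L}{\partial x}(x,\mu)=0$, and

$$
\mu\in Q,\qquad g(x)-y\in Q^\circ,\qquad\langle\mu,g(x)-y\rangle=0,\tag{2.2}
$$

then

$$
\|x\|+\operatorname{dist}(\mu,\mathcal M)\le\tau_0\|y\|.\tag{2.3}
$$

Let $\mathcal F=\{(x,y)\mid x\in X,\ g(x)-y\in Q^\circ\}$. For $x\in X$, Moreau's decomposition gives

$$
\bar L_0(x,\lambda;\rho)=\min_{y:\ (x,y)\in\mathcal F}\Big\{f(x)+\langle\lambda,y\rangle+\frac\rho2\|y\|^2\Big\}.\tag{2.4}
$$

The minimizer is determined by $\lambda+\rho y=\Pi_Q(\lambda+\rho g(x))$. In particular, for $\hat\mu$ as in (2.1),

$$
f(x)+\langle\hat\mu,y\rangle+\frac{\rho_0}2\|y\|^2\ge\gamma\|x\|^2\qquad\forall(x,y)\in\mathcal F.\tag{2.5}
$$

We call $(x,y,\mu)$ a *step from $\lambda$* if $(x,y)$ minimizes the expression in braces in (2.4) over $\mathcal F$, and $\mu=\lambda+\rho y$. Every step satisfies (2.2). Its minimality can be written as

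$$
f(x)+\langle\mu,y\rangle\le f(x')+\langle\mu,y'\rangle+\frac\rho2\|y'-y\|^2\qquad\forall(x',y')\in\mathcal F.\tag{2.6}
$$

Set

$$
h=\rho\varepsilon,\qquad\omega=h+1/\rho .
$$

The functions $\bar L_\varepsilon(\cdot,\mu;\rho)$ and $\bar L_0(\cdot,\mu+hd;\rho)$ differ by a constant. Hence an iteration of (1.3) is a step $(x^{k+1},y^{k+1},\mu^{k+1})$ from $\lambda^k=\mu^k+hd$, and

$$
\mu^{k+1}=\mu^k+hd+\rho y^{k+1}.\tag{2.7}
$$

We measure feasibility and complementarity by the residual

$$
r_k=\|\mu^{k+1}-\mu^k\|/\rho=\|y^{k+1}+\varepsilon d\|.
$$

For equality constraints, $r_k=\|g(x^{k+1})+\varepsilon d\|$.

If $(u,w)$ is feasible in (1.5) and $\nu\in\mathcal M$, then

$$
\langle f'(0),w\rangle+\tfrac12f''(0)[u,u]\ \ge\ \langle d,\nu\rangle+\tfrac12H(\nu)[u,u],\tag{2.8}
$$

with equality if $l=m$. This gives $\vartheta_P\ge\vartheta_D$. In the same way, $\vartheta_D$ is a lower bound for the relaxation.

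The set $S^*$ is nonempty and bounded in two important cases.

- The Mangasarian–Fromovitz constraint qualification holds. Then $S$ is compact.
- We have $l=m$, and (1.5) has a feasible point at which the derivative of its constraint mapping on $\mathcal C\times\mathbb R^n$ is onto. Then (1.5) stays feasible for all nearby $d$. By (2.8), the support function of $S$ is finite near $d$, and $S^*$ is its subdifferential at $d$.

The plan is as follows. We show that $\mu^{k+1}$ almost belongs to $S$ and that $-y^{k+1}$ is almost normal to $S$ there. If both statements were exact, (2.7) would read $\mu^{k+1}=\Pi_S(\mu^k+hd)$. To find the thresholds, we then rescale the variables so that (1.3) becomes the method of multipliers, with penalty parameter $h$, for an $O(\sqrt\varepsilon)$ perturbation of (1.5). With a duality gap, $h$ has to compensate for the nonconvexity of the model. Without one, it only has to compensate for the perturbation.

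## 3. Convergence analysis.

We begin with estimates for a single step.

**PROPOSITION 3.1.** *For every $R>0$ there are $C,\bar\rho>0$ such that the following holds. If $\rho\ge\bar\rho$, $\|\lambda\|\le R$, and $(x,y,\mu)$ is a step from $\lambda$, then $\frac{\partial L}{\partial x}(x,\mu)=0$ and*

$$
\rho\|y\|\le C,\qquad\|x\|^2+\operatorname{dist}(x,\mathcal C)\le C\|y\|,\tag{3.1}
$$

$$
|f(x)+\langle\mu,y\rangle|\le C\|x\|\|y\|,\tag{3.2}
$$

$$
\langle\mu-\nu,y\rangle\le C\|x\|\|y\|\quad\forall\nu\in S\cap RB,\qquad \langle\mu-\bar\mu,y\rangle\le C\|y\|^2-\frac\gamma2\|x\|^2,\tag{3.3}
$$

$$
\operatorname{dist}(\mu,S)\le C\big(\rho\|y\|+\|y\|^{1/2}\big).\tag{3.4}
$$

*Proof.* Since $(0,0)\in\mathcal F$, we have $f(x)+\langle\lambda,y\rangle+\frac\rho2\|y\|^2\le0$. Combining this with (2.5), for $\rho\ge2\rho_0$ and $\hat\mu$ as in (2.1) we get

$$
\gamma\|x\|^2+\frac\rho4\|y\|^2\le\|\lambda-\hat\mu\|\,\|y\|.\tag{3.5}
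$$

Thus $\rho\|y\|\le C$, $\|x\|^2\le C\|y\|$ and $\|\mu\|\le C$.

We also have $f(x)\le R\|y\|$ and $g(x)-y\in Q^\circ$. So $x$ violates the linear system defining $\mathcal C$ by $O(\|y\|+\|x\|^2)$, and Hoffman's bound [14] completes the proof of (3.1). Consequently, for $\phi=f$ or $\phi=g_i$, and with $u=\Pi_{\mathcal C}(x)$,

$$
\phi(x)=\phi(0)+\langle\phi'(0),x\rangle+\tfrac12\phi''(0)[u,u]+O(\|x\|\|y\|).\tag{3.6}
$$

For large $\rho$, both $x$ and $y$ are small. Hence $x\in\operatorname{int}X$, which gives $\frac{\partial L}{\partial x}(x,\mu)=0$. By (2.2), $\mu_i=0$ for $i\notin\mathcal I$.

Let $Q_\mu$ be the set of $\nu\in Q$ such that $\nu_i=0$ whenever $i>l$ and $\mu_i=0$. The closed set $f'(0)+G^\top Q_\mu$ contains $\frac{\partial L}{\partial x}(0,\mu)=O(\|x\|)$. There are only finitely many such sets, so for large $\rho$ this one contains the origin. Hoffman's bound then gives $\tilde\mu\in\mathcal M\cap Q_\mu$ with $\|\mu-\tilde\mu\|\le C\|x\|$.

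If $\mu_i\ne\tilde\mu_i$, then $i\le l$ or $\mu_i>0$. In both cases $g_i(0)=0$ and $g_i(x)=y_i$, so $(Gx)_i=O(\|y\|)$. Since $L(0,\mu)=0$, the trapezoidal rule yields

$$
f(x)+\langle\mu,y\rangle=L(x,\mu)=\frac12\Big\langle\frac{\partial L}{\partial x}(0,\mu),x\Big\rangle+O(\|x\|^3)=\frac12\langle\mu-\tilde\mu,Gx\rangle+O(\|x\|^3).
$$

This proves (3.2).

For $\nu\in S\cap RB$, (3.6) gives

$$
f(x)+\langle\nu,y\rangle\ge L(x,\nu)=\tfrac12H(\nu)[u,u]+O(\|x\|\|y\|)\ge-C\|x\|\|y\|.
$$

With (3.2), this proves the first part of (3.3). The second part follows from (3.2), (2.5) with $\hat\mu=\bar\mu$, and Young's inequality.

Finally, let $\zeta\in\mathcal C$ be a unit vector. For small $t>0$, uniformly in $\zeta$, the pair $x'=t\zeta$, $y'=g(t\zeta)-g(0)-tG\zeta$ belongs to $\mathcal F$. By (2.6), (3.1) and (3.2),

$$
\frac{t^2}2H(\mu)[\zeta,\zeta]\ge-C\big(\|y\|^{3/2}+t^3+\rho t^4+\rho\|y\|^2\big).
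$$

Take $t=\|y\|^{1/2}$, or let $t\downarrow0$ if $y=0$. We obtain $H(\tilde\mu)[\zeta,\zeta]\ge-\beta$ with $\beta=C(\rho\|y\|+\|y\|^{1/2})$. By (1.4), there is $\gamma'>0$ such that $H(\bar\mu)[\zeta,\zeta]\ge\gamma'$ for all such $\zeta$. Therefore $\tilde\mu+\frac{\beta}{\beta+\gamma'}(\bar\mu-\tilde\mu)\in S$, and (3.4) follows. ∎

The error in (3.3) can be absorbed by shrinking $S$ slightly toward $\bar\mu$. The result is a Fejér-type inequality of the kind used in [15, 23]. We write

$$
\nu_\tau=(1-\tau)\nu+\tau\bar\mu .
$$

**COROLLARY 3.2.** *For every $R>\|\bar\mu\|$ there are $c_0,C,\bar\rho>0$ and $\theta\in(0,1)$ with the following properties. Let $\rho\ge\bar\rho$ and $\tau=c_0/\rho$. Then $\tau\le1$, and every step from $\lambda\in RB$ satisfies*

$$
\|\mu-\nu_\tau\|^2\le\|\lambda-\nu_\tau\|^2-\tfrac12\rho^2\|y\|^2\qquad\forall\nu\in S\cap3RB.\tag{3.7}
$$

*Moreover, if $k\ge1$, $\|\mu^0-\bar\mu\|\le1$, and $\|\lambda^j\|\le R$ for all $j<k$, then*

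$$
\operatorname{dist}(\mu^k,S)+\rho\|y^k\|\le C(\theta^k+\omega).\tag{3.8}
$$

*Proof.* Apply Proposition 3.1 with $3R$ in place of $R$. For any $\tau\in(0,1]$, (3.3) gives

$$
\langle\mu-\nu_\tau,y\rangle\le C\|x\|\|y\|+C\|y\|^2-\frac{\tau\gamma}2\|x\|^2\le\frac{C'}\tau\|y\|^2,
$$

with $C'$ independent of $\tau$. Choose $c_0=4C'$ and $\bar\rho\ge c_0$. Then (3.7) follows from the identity

$$
\|\mu-\nu_\tau\|^2=\|\lambda-\nu_\tau\|^2+2\rho\langle\mu-\nu_\tau,y\rangle-\rho^2\|y\|^2.\tag{3.9}
$$

Now take $\nu=\Pi_S(\lambda)\in3RB$, and put $D=\|\lambda-\nu_\tau\|\le\operatorname{dist}(\lambda,S)+C/\rho$. Since $\|y\|^{1/2}\le\rho\|y\|+1/\rho$, (3.4) gives $D\le C''(\rho\|y\|+1/\rho)$ for some $C''\ge1$.

If $\rho\|y\|\le1/\rho$, then (3.7) gives $\operatorname{dist}(\mu,S)\le D\le2C''/\rho$. Otherwise $D\le2C''\rho\|y\|$, and (3.7) gives $\operatorname{dist}(\mu,S)\le\theta D$ with $\theta^2=1-1/(8C''^2)$. In either case,

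$$
\operatorname{dist}(\mu,S)\le\theta\operatorname{dist}(\lambda,S)+C/\rho,\qquad \rho\|y\|\le\sqrt2\,D\le\sqrt2\operatorname{dist}(\lambda,S)+C/\rho.
$$

Iterating with $\lambda^j=\mu^j+hd$ proves (3.8). ∎

We can now describe the method on the time scale $1/h$. Only SOSC is needed, and the perturbed problem may even be infeasible.

**THEOREM 3.3.** *Let (1.4) hold, and let $d$ be any unit vector.*

*(i) There are $c,C,\bar\rho>0$ such that, if $\rho\ge\bar\rho$ and $\|\mu^0-\bar\mu\|\le c$, then*

$$
\|x^k\|+\operatorname{dist}(\mu^k,\mathcal M)\le(C/\rho)^k+C\varepsilon\qquad\text{for }1\le k\le c/h.
$$

*(ii) Define $\nu^0=\bar\mu$ and $\nu^{k+1}=\Pi_S(\nu^k+hd)$. For every $T>0$ there are $C,\bar\omega>0$ such that, if $\omega\le\bar\omega$ and $\|\mu^0-\bar\mu\|\le1$, then*

$$
\|\mu^k-\nu^k\|\le\|\mu^0-\bar\mu\|+C\sqrt\omega\qquad\text{for }0\le k\le T/h.
$$

*Proof.* (i) Put $\delta_k=\operatorname{dist}(\mu^k,\mathcal M)$. By (3.5), we can choose $\eta_1\in(0,\eta_0]$ and $\bar\rho\ge8\tau_0$ so that (2.3) applies to every step from $\bar\mu+\eta_1B$. While $\lambda^k$ stays in this ball, (3.5) with $\hat\mu=\Pi_{\mathcal M}(\lambda^k)$ gives $\rho\|y^{k+1}\|\le4(\delta_k+h)$. Hence

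$$
\|x^{k+1}\|+\delta_{k+1}\le\frac{4\tau_0}\rho\,\delta_k+4\tau_0\varepsilon .
$$

This recursion implies the stated estimate. It also gives $\delta_k\le2^{-k}\delta_0+h$, and so $\|\mu^{k+1}-\mu^k\|\le2^{2-k}\delta_0+9h$. Summing,

$$
\|\lambda^k-\bar\mu\|\le9\|\mu^0-\bar\mu\|+9(k+1)h.
$$

With $c=\eta_1/18$, induction shows that $\lambda^k$ stays in the ball as long as $(k+1)h\le c$.

(ii) Use Corollary 3.2 with $R=\|\bar\mu\|+T+3$, and assume $h\le1$. Put

$$
e^j=\mu^j-\nu^j_\tau,\qquad p^j=\nu^{j+1}-\nu^j,\qquad n^j=hd-p^j.
$$

Both $p^j$ and $n^j$ have norm at most $h$, and $n^j$ is normal to $S$ at $\nu^{j+1}$.

Suppose that $(k+1)h\le T$ and $\|e^j\|\le2$ for all $j\le k$. For these $j$ we have $\|\lambda^j\|\le R$, and (3.7) gives

$$
\|e^{j+1}+(1-\tau)p^j\|\le\|e^j+hd\|.
$$

In particular, $\|e^{j+1}\|\le4$. By normality and (3.8),

$$
\langle n^j,e^{j+1}\rangle\le h\big(\operatorname{dist}(\mu^{j+1},S)+\tau T\big)\le Ch(\theta^j+\omega).
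$$

Squaring the first inequality and substituting $p^j=hd-n^j$, we obtain

$$
\|e^{j+1}\|^2\le\|e^j\|^2+2h\langle d,e^j-e^{j+1}\rangle+Ch(\theta^j+\omega).
$$

Summation gives $\|e^{k+1}\|^2\le\|\mu^0-\bar\mu\|^2+C\omega$. For small $\omega$ this closes the induction. Since $\|\nu^k_\tau-\nu^k\|\le\tau T$, the claim follows. ∎

The next result describes the whole infinite sequence. With $u^k=\Pi_{\mathcal C}(x^k)$, define the rescaled moments

$$
w_K=\frac1{K\varepsilon}\sum_{k=1}^Kx^k,\qquad U_K=\frac1{K\varepsilon}\sum_{k=1}^Ku^k(u^k)^\top .
$$

**THEOREM 3.4.** *Let (1.4) hold, and let $S^*$ be nonempty and bounded. There are $c,C>0$, and for every $\eta\in(0,1)$ there is $\bar\omega>0$, such that the following hold whenever $\omega\le\bar\omega$ and $\|\mu^0-\bar\mu\|\le1$.*

*(i) $\|\mu^k\|\le C$ for all $k$, and $\operatorname{dist}(\mu^k,S^*)\le\eta$ for all large $k$.*

*(ii) $\limsup_{k\to\infty}\|x^k\|\le C(\sqrt\varepsilon+1/\rho)$.*

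*(iii) For all large $K$, we have $\frac1K\sum_{k=1}^K\|x^k\|^2\le C\varepsilon$. Moreover, $(U_K,w_K)$ violates the constraints of the relaxation by at most $C\omega$, and its objective value is within $C\omega$ of $\vartheta_D$.*

*(iv) If $\vartheta_P>\vartheta_D$, then $r_k\ge c\varepsilon$ for all $k$. In particular, $\{\mu^k\}$ does not converge.*

*Proof.* (i) Let $\bar D=1+\operatorname{dist}(\bar\mu,S^*)$. Use Corollary 3.2 with $R=\|\bar\mu\|+\max_{\nu\in S^*}\|\nu\|+\bar D+2$. Define

$$
D_k=\min_{\nu\in S^*}\|\mu^k-\nu_\tau\|,\qquad\Delta(\mu)=\vartheta_D-\langle d,\mu\rangle .
$$

Then $D_0\le\bar D$. As long as $D_k\le\bar D+1$ and $h\le1$, both $\mu^k$ and $\lambda^k$ lie in $RB$. Inequality (3.7) then gives $D_{k+1}\le D_k+h$ and

$$
D_{k+1}^2\le D_k^2-2h\Delta(\mu^k)+Ch\omega-\tfrac12\rho^2\|y^{k+1}\|^2.\tag{3.10}
$$

By compactness, there is $\beta>0$ such that $\Delta(\nu)\ge\beta$ whenever $\nu\in S\cap3RB$ and $\operatorname{dist}(\nu,S^*)\ge\eta/4$. Choose $k_0\ge1$ and $\bar\omega$ so that the right-hand side of (3.8) is at most $\min\{\eta/8,\beta/4\}$ for $k\ge k_0$. Then decrease $\bar\omega$ so that

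$$
k_0h\le1,\qquad h\le\eta/4,\qquad\|\nu_\tau-\nu\|\le\eta/8\ \text{ on }S^*,\qquad C\omega\le\beta/2\ \text{ in (3.10)}.
$$

We have $D_k\le\bar D+1$ for $k\le k_0$. For $k\ge k_0$ there are two possibilities.

- If $D_k\ge\eta/2$, then $\operatorname{dist}(\Pi_S(\mu^k),S^*)\ge\eta/4$. Hence $\Delta(\mu^k)\ge3\beta/4$, and $D_{k+1}^2\le D_k^2-h\beta$.
- If $D_k<\eta/2$, then $D_{k+1}\le3\eta/4$.

By induction, $D_k\le\bar D+1$ for all $k$, and $D_k\le3\eta/4$ for all large $k$. This proves (i).

(ii) By (3.1) and (3.8), $\limsup_k\|x^k\|^2\le C\omega/\rho=C(\varepsilon+\rho^{-2})$.

(iii) Write $\operatorname{avg}$ for the upper limit of Cesàro means. From (3.9) with $\tau=1$ and from (3.3),

$$
\|\mu^{k+1}-\bar\mu\|^2\le\|\mu^k-\bar\mu\|^2+Ch-\gamma\rho\|x^{k+1}\|^2 .
$$

Hence $\operatorname{avg}\|x^k\|^2\le C\varepsilon$.

For large $k$, we have $\Delta(\mu^k)\ge-\operatorname{dist}(\mu^k,S)\ge-C\omega$. Summing (3.10) therefore gives

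$$
\operatorname{avg}|\Delta(\mu^k)|\le C\omega,\qquad\operatorname{avg}\rho\|y^k\|^2\le C\varepsilon\omega .
$$

By the Cauchy–Schwarz inequality and $1/\rho\le\omega$, it follows that $\operatorname{avg}\|x^k\|\|y^k\|\le C\varepsilon\omega$.

Next, (2.7) implies

$$
-\langle\mu^{k+1},y^{k+1}\rangle=\varepsilon\langle d,\mu^{k+1}\rangle-\frac{\|\mu^{k+1}\|^2-\|\mu^k\|^2}{2\rho}-\frac\rho2\|y^{k+1}+\varepsilon d\|^2 .
$$

With (3.2), this shows that $\frac1K\sum_{k=1}^Kf(x^k)=\varepsilon\vartheta_D+O(\varepsilon\omega)$ for large $K$. By (2.7) and (i), we also have $\frac1K\sum_{k=1}^Ky^k\to-\varepsilon d$. It remains to average (3.6), divide by $\varepsilon$, and use $g(x^k)-y^k\in Q^\circ$.

(iv) Suppose that there is no $c>0$ such that $\omega\le c$ implies $r_k\ge c\varepsilon$ for all $k$. Then there are parameters with $\omega_j\to0$, and steps $(x_j,y_j,\mu_j)$ from points of $RB$, such that $y_j/\varepsilon_j\to-d$.

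By (3.1) and (3.4), along a subsequence $x_j/\sqrt{\varepsilon_j}\to u\in\mathcal C$ and $\mu_j\to\nu\in S$. By (3.2), $f(x_j)/\varepsilon_j\to\langle d,\nu\rangle\le\vartheta_D$.

For this $u$, consider the linear system in $w$ formed by the constraints of (1.5) and the requirement that the objective be at most $\vartheta_D$. By (3.6), the vectors $x_j/\varepsilon_j$ satisfy this system with errors tending to zero. Polyhedral cones are closed, so the system has a solution. Thus $\vartheta_P\le\vartheta_D$, a contradiction. ∎

If a point of $S^*$ satisfies SOSC, it maximizes $\langle d,\cdot\rangle$ over $\mathcal M$ locally, hence globally. This is impossible when $l=m$ and $d\notin\operatorname{im}G$. In that case, however small $\varepsilon$ is, the drift carries the iterates toward multipliers at which SOSC fails.

We now determine the penalty threshold in this case. For the rest of the section, let $l=m$ and $f,g\in C^3$. Then $\mathcal C=\ker G$, and in (1.5) we restrict $w$ to $\mathcal C^\perp$ without changing the value. The model is invariant under $u\mapsto-u$.

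We call $d$ *regular* if $d\notin\operatorname{im}G$ and the following conditions hold.

**(R1)** Problem (1.5) has exactly two solutions $(\pm\bar u,\bar w)$, and they satisfy the linear independence constraint qualification and SOSC for (1.5).

Let $\nu^*$ be their common multiplier, and let $\hat H$ be the symmetric operator on $\mathcal C$ defined by the form $H(\nu^*)$. The stationarity conditions of (1.5) say that $\nu^*\in\mathcal M$ and $\hat H\bar u=0$.

**(R2)** The kernel of $\hat H$ is spanned by $\bar u$.

**(R3)** $\chi:=H(\nu^*)[\bar u,\bar w]+\frac16\frac{\partial^3L}{\partial x^3}(0,\nu^*)[\bar u,\bar u,\bar u]\ne0$.

We choose the sign of $\bar u$ so that $\chi<0$. Genericity of these conditions is proved in Section 4.1.

For regular $d$, the set $S^*$ is nonempty, and (2.8) gives $\vartheta_P=\langle d,\nu^*\rangle$. If $\hat H\succeq0$, then $\nu^*\in S$, so $\vartheta_P=\vartheta_D$ and $\nu^*\in S^*$. Conversely, suppose that $\vartheta_P=\vartheta_D$ and take $\nu\in S^*$. By (2.8), $H(\nu)[\bar u,\bar u]=0$. Since $H(\nu)$ is positive semidefinite on $\mathcal C$, the vector $\nu$ is a multiplier of (1.5), and so $\nu=\nu^*$. We may therefore define

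$$
a=\begin{cases}1/2&\text{if }\vartheta_P=\vartheta_D\quad(\text{equivalently, }\hat H\succeq0),\\ 1&\text{if }\vartheta_P>\vartheta_D.\end{cases}\tag{3.11}
$$

Put $s=\sqrt\varepsilon$, $z^*=-d$ and $E=\operatorname{im}G+\mathbb Rd$. The rescaled value function is

$$
V_s(z)=s^{-2}\min\{f(x)\mid x\in X,\ g(x)=s^2z\},
$$

with $\min\emptyset=+\infty$.

**PROPOSITION 3.5.** *Let $d$ be regular. There are $\eta,c_1,C_1>0$ such that the following hold for all small $s>0$ and all $z$ in a neighborhood of $z^*+\eta B$.*

*(i) The minimum defining $V_s(z)$ is attained at a unique point $x(s,z)$, which is $C^1$ in $z$ and at which $g'$ is onto. The function $V_s$ is $C^2$, the multiplier at $x(s,z)$ is $-V_s'(z)$, and $\|V_s''(z)\|\le C_1$.*

*(ii) $\|V_s'(z^*)+\nu^*\|\le C_1s$. If $z\in E$, then $|V_s(z)+\langle\nu^*,z\rangle|\le C_1s$.*

*(iii) The least eigenvalue of $V_s''(z)$ lies in $[-C_1s^{2-2a},\,-c_1s^{2-2a}]$.*

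*Proof.* For $\xi=(u,w)\in\mathcal C\times\mathcal C^\perp$ and $s\neq0$ of either sign, let

$$
F(s,\xi)=s^{-2}f(su+s^2w),\qquad\Gamma(s,\xi)=s^{-2}g(su+s^2w).
$$

Both $f'(0)$ and $G$ vanish on $\mathcal C$. By Taylor's formula with integral remainder, $F$, $\Gamma$ and their first two derivatives in $\xi$ extend across $s=0$ as $C^1$ functions of $(s,\xi)$. At $(s,z)=(0,z^*)$, the problem

$$
\min F(s,\xi)\quad\text{s.t.}\quad\Gamma(s,\xi)=z\tag{3.12}
$$

coincides with (1.5).

By (R1) and the implicit function theorem, for $(s,z)$ near $(0,z^*)$ the Lagrange system of (3.12) has a unique solution $(\xi(s,z),\mu(s,z))$ near $(\bar u,\bar w,\nu^*)$. This solution is $C^1$. The function $\Theta(s,z)=F(s,\xi(s,z))$ satisfies

$$
\Theta_z=-\mu,\qquad\Theta_s=F_s+\langle\mu,\Gamma_s\rangle,\qquad\Theta_s(0,z^*)=\chi,
$$

where subscripts on $\Theta,F,\Gamma$ denote partial derivatives. The matrix $\Theta_{zz}$ is $C^1$, because up to sign it is a block of the inverse Jacobian of the Lagrange system.

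(i) Let $s_j\downarrow0$ and $z_j\to z^*$, and let $x_j$ attain $V_{s_j}(z_j)$. Then $f(x_j)\le s_j^2\Theta(s_j,z_j)$. By (2.5), $x_j=O(s_j)$, and hence $Gx_j=O(s_j^2)$. Thus $x_j=s_ju_j+s_j^2w_j$ with $(u_j,w_j)$ bounded in $\mathcal C\times\mathcal C^\perp$.

Every accumulation point of $(u_j,w_j)$ solves (1.5). By linear independence, the associated multipliers tend to $\nu^*$. So, for large $j$, either $(u_j,w_j)=\xi(s_j,z_j)$ or $(-u_j,w_j)=\xi(-s_j,z_j)$. The respective values are $\Theta(s_j,z_j)$ and $\Theta(-s_j,z_j)$. Since $\chi<0$, only the first alternative is possible. Therefore $V_s(z)=\Theta(s,z)$ for small $s>0$ and $z$ near $z^*$, and (i) follows.

(ii) A point $z\in E$ near $z^*$ has the form $tz^*+Gw'$, with $t$ near $1$ and $w'\in\mathcal C^\perp$ small. At $s=0$, the Lagrange system is then solved by $(\sqrt t\,\bar u,\ t\bar w+w',\ \nu^*)$. Hence

$$
\Theta(0,z)+\langle\nu^*,z\rangle=\tfrac t2\hat H[\bar u,\bar u]=0.
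$$

Both estimates follow, since $\Theta$ and $\mu$ are $C^1$.

(iii) Let $a=1$. Choose $\zeta\in\mathcal C$ with $\hat H[\zeta,\zeta]<0$, and put $\xi_t=(\bar u+t\zeta,\bar w)$ and $z_t=\Gamma(0,\xi_t)$. Letting $s\downarrow0$ in $V_s(\Gamma(s,\xi_t))\le F(s,\xi_t)$ gives, for small $t$,

$$
\Theta(0,z_t)+\langle\nu^*,z_t\rangle\le\tfrac{t^2}2\hat H[\zeta,\zeta].
$$

The function $\Theta(0,\cdot)+\langle\nu^*,\cdot\rangle$ vanishes at $z^*$ together with its gradient, and $z_t-z^*=O(t)$. So $\Theta_{zz}(0,z^*)$ has a negative eigenvalue, and (iii) follows by continuity.

Let $a=1/2$. For the lower bound we use the stability argument of [8]. For $z$ near $z^*$, we have $\mu(0,z)\in\mathcal M$. The form $H(\mu(0,z))$ is singular on $\mathcal C$ by stationarity, and its other eigenvalues there are positive by (R2). Hence $\mu(0,z)\in S$. By (2.8),

$$
\Theta(0,z')\ge-\langle\mu(0,z),z'\rangle
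$$

for $z'$ near $z^*$, with equality at $z'=z$. Thus $\Theta(0,\cdot)$ is convex near $z^*$, and $\Theta_{zz}(s,z)\succeq-C_1sI$.

For the upper bound, the definition of $V_s$ gives $\Theta(s,tz)=t\,\Theta(s\sqrt t,z)$ for $t$ near $1$ and $s>0$, and by continuity also for $s=0$. Differentiate this identity and its $z$-gradient with respect to $t$ at $t=1$:

$$
\langle\Theta_z,z\rangle=\Theta+\tfrac s2\Theta_s,\qquad\Theta_{zz}z=\tfrac s2\Theta_{zs}.
$$

The right derivative of the first relation at $s=0$ gives $\langle\Theta_{zs}(0,z),z\rangle=\frac32\Theta_s(0,z)$. Hence

$$
s^{-1}\Theta_{zz}(s,z)[z,z]\to\tfrac34\chi<0\qquad\text{as }s\downarrow0,\ z\to z^*,
$$

which proves the upper bound. ∎

We write $x_\varepsilon=x(s,z^*)$ for the unique minimizer of (1.1) in $X$, and $\mu_\varepsilon=-V_s'(z^*)$ for its unique multiplier. We can now state the main result.

**THEOREM 3.6.** *Let $l=m$ and $f,g\in C^3$. Let (1.4) hold, let $d$ be regular, and let $a$ be given by (3.11). For every $R_0>0$ there are $\bar\varepsilon,c,C>0$ such that the following hold for $0<\varepsilon\le\bar\varepsilon$.*

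*(i) If $\rho\le c\,\varepsilon^{-a}$, then for every $\mu^0$,*

$$
\|g(x^k)+\varepsilon d\|\ge c\,\varepsilon\qquad\forall k\ge1.
$$

*Moreover, the Hessian of $\bar L_\varepsilon(\cdot,\mu_\varepsilon;\rho)$ at $x_\varepsilon$ has a negative eigenvalue.*

*(ii) If $\rho\ge C\varepsilon^{-a}$ and $\|\mu^0\|\le R_0$, then $x^k\to x_\varepsilon$ and*

$$
\|\mu^{k+1}-\mu_\varepsilon\|\le\frac{\|\mu^k-\mu_\varepsilon\|}{1+c\rho\varepsilon}\qquad\forall k\ge0.\tag{3.13}
$$

*Proof.* The two conditions on $\rho$ read $h\le cs^{2-2a}$ and $h\ge Cs^{2-2a}$. We assume $s\le1$. Fix $k$ and put

$$
z=g(x^{k+1})/\varepsilon,\qquad e=z-z^*,\qquad b=\mu^k-\mu_\varepsilon,\qquad b^+=\mu^{k+1}-\mu_\varepsilon=b+he,
$$

$$
W(e')=V_s(z^*+e')-V_s(z^*)+\langle\mu_\varepsilon,e'\rangle .
$$

By (1.3), $x^{k+1}$ attains $V_s(z)$, and $e$ minimizes

$$
W(e')+\langle b,e'\rangle+\frac h2\|e'\|^2\tag{3.14}
$$

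over $e'\in\mathbb R^m$. Denote the minimal value by $-A$. Since $W(0)=0$, we have $A\ge0$. Furthermore,

$$
A+W(e)=-\langle b,e\rangle-\frac h2\|e\|^2=\frac h2\|e\|^2-\langle b^+,e\rangle=\frac{\|b\|^2-\|b^+\|^2}{2h}.\tag{3.15}
$$

(i) Suppose that $h<c_1s^{2-2a}$. If $\|e\|\le\eta$, minimality implies $V_s''(z)+hI\succeq0$, contrary to Proposition 3.5(iii). Hence $\|e\|>\eta$, which is the first claim.

Let $\zeta$ be a unit eigenvector for the least eigenvalue $\sigma<-h$ of $V_s''(z^*)$. Along the $C^1$ curve $t\mapsto x(s,z^*+t\zeta)$, the function $\bar L_\varepsilon(\cdot,\mu_\varepsilon;\rho)$ equals

$$
f(x_\varepsilon)+\frac\varepsilon2(\sigma+h)t^2+o(t^2).
$$

Its gradient vanishes at $x_\varepsilon$, so the second claim follows.

(ii) Let $R_1=R_0+\|\nu^*\|+1$. For small $s$ we have $\|\mu^0-\mu_\varepsilon\|\le R_1$. By induction, it suffices to prove (3.13) when $\|b\|\le R_1$. Then $\mu^k\to\mu_\varepsilon$, so $e\to0$ and $x^{k+1}=x(s,z)\to x_\varepsilon$.

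*Case 1: $\|e\|\le\eta$.* Let $M=\int_0^1V_s''(z^*+te)\,dt$. Stationarity in (3.14) gives $b=-(M+hI)e$ and $b^+=-Me$. The eigenvalues $\sigma$ of $M$ lie in $[-C_1s^{2-2a},C_1]$. If $h\ge4C_1s^{2-2a}$, each of them satisfies

$$
\Big|\frac\sigma{\sigma+h}\Big|\le\frac1{1+h/(2C_1)},
$$

and (3.13) follows.

*Case 2: $\|e\|>\eta$.* Now $1+\|z\|=O(\|e\|)$. By (2.5), $V_s(z)\ge-\langle\bar\mu,z\rangle-\frac12\rho_0\varepsilon\|z\|^2$. Hence $W(e)\ge-C_2\|e\|^2$ for a constant $C_2>0$. Since $A\ge0$, (3.15) forces

$$
h\le h_1:=2C_2+2R_1/\eta .
$$

If $a=1$, this case is excluded by taking $C>h_1$, and the proof is complete.

Let $a=1/2$, so that $\hat H\succeq0$ and $\nu^*\in S^*$. We may assume $s\le h\le h_1$. Then $\rho\ge1/s$ is large and $\lambda^k$ is uniformly bounded, so Proposition 3.1 applies with $y=s^2z$. Put $u=\Pi_{\mathcal C}(x^{k+1})/s$. By (3.1), (3.6) and Proposition 3.5(ii), we have $\|u\|^2=O(\|e\|)$ and

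$$
W(e)=\tfrac12\hat H[u,u]+O(s\|e\|^2),\qquad z=s^{-2}Gx^{k+1}+\tfrac12g''(0)[u,u]+O(s\|e\|^2).\tag{3.16}
$$

Testing (3.14) at $e'=-t_1b$, with $t_1=\min\{\eta/R_1,\,1/(C_1+h_1)\}$, gives

$$
A\ge\frac{t_1}2\|b\|^2.\tag{3.17}
$$

We claim that there is a constant $\Lambda\ge1$ such that

$$
h\ge\Lambda s\quad\Longrightarrow\quad A+W(e)\ge\frac h\Lambda\|e\|^2.\tag{3.18}
$$

Suppose not. Then there is a sequence of instances of Case 2 along which $s/h\to0$ and $A+W(e)\le o(1)\,h\|e\|^2$.

First we show that $e$ is bounded along this sequence. Since $\nu^*\in S^*$, we have $\langle\mu^{k+1}-\nu^*,d\rangle\le\operatorname{dist}(\mu^{k+1},S)$. By (3.1), (3.3) and (3.4),

$$
\langle b^+,e\rangle=\langle\mu^{k+1}-\nu^*,z\rangle+\langle\mu^{k+1}-\nu^*,d\rangle+\langle\nu^*-\mu_\varepsilon,e\rangle\le O\big(s\|e\|^2+h\|e\|\big).
$$

So (3.15) gives $\frac12\le o(1)+O(1/\|e\|)$. Hence $e$ is bounded, and so is $u$.

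Both $A$ and $\hat H[u,u]$ are nonnegative. Therefore (3.16) shows that $A$, $\hat H[u,u]$ and $W(e)$ are all $o(h)$. This has three consequences.

1. By (3.17), $\|b\|=o(\sqrt h)$.
2. By (R2), $\operatorname{dist}(u,\mathbb R\bar u)=o(\sqrt h)$. Both $z^*$ and $\frac12g''(0)[\bar u,\bar u]=z^*-G\bar w$ belong to $E$. So (3.16) gives $\operatorname{dist}(e,E)=o(\sqrt h)$.
3. By Proposition 3.5(ii), $W=O(s)$ on $E\cap\eta B$. Testing (3.14) on this set gives $t\|\Pi_E(b)\|\le A+O(s)+ht^2/2$ for every $t\in(0,\eta]$. As $t$ is arbitrary, $\|\Pi_E(b)\|=o(h)$.

It follows that

$$
|\langle b,e\rangle|\le\|\Pi_E(b)\|\,\|e\|+\|b\|\operatorname{dist}(e,E)=o(h).
$$

The first equality in (3.15) now yields $h\|e\|^2=o(h)$, which contradicts $\|e\|>\eta$. This proves (3.18).

Finally, take $C\ge\Lambda$ so large that $h\ge Cs$ and (3.16) imply $W(e)\ge-h\|e\|^2/\Lambda$. By (3.18), we then have $A\le2(A+W(e))$. From (3.15) and (3.17),

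$$
\|b^+\|^2\le\|b\|^2-hA\le\Big(1-\frac{t_1h}2\Big)\|b\|^2\le\frac{\|b\|^2}{(1+t_1h/4)^2}.
$$

This is (3.13). ∎

## 4. Some complements.

### 4.1. Genericity and the role of the rank deficiency.

Let $l=m$, and let $\kappa=m-\operatorname{rank}G$ be the dimension of $\mathcal M$.

**PROPOSITION 4.1.** *Let $\kappa\ge1$.*

*(i) Fix $g$, $f'(0)$ and $\bar\mu\in\mathcal M$. The triples $(f''(0),f'''(0),d)$ for which (1.4) holds, (1.5) is feasible, and $d$ is not regular form a set of measure zero.*

*(ii) If (1.4) holds and $\kappa\le2$, then $a=1/2$ for every regular $d$.*

*Proof.* Let $N=\ker G^\top$, $q(u)=\frac12\Pi_N(g''(0)[u,u])$ and $p=-\Pi_N(d)$. Let $\bar H\succ0$ be the operator on $\mathcal C$ defined by $H(\bar\mu)$. Eliminating $w$ and using (2.8), we reduce (1.5), up to an additive constant, to

$$
\min_{u\in\mathcal C}\ \tfrac12\bar H[u,u]\quad\text{s.t.}\quad q(u)=p.\tag{4.1}
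$$

This problem has a solution whenever it is feasible. A multiplier $\pi\in N$ of (4.1) corresponds to $\nu^*=\bar\mu+\pi$, and then $\hat H=\bar H+\langle\pi,q\rangle''$.

(i) Regularity is invariant under positive scaling of $d$, so we let $d$ range over $\mathbb R^m$. The map $(f''(0),d)\mapsto(\bar H,p)$ is affine and onto. For (R1) and (R2) it thus suffices to exclude a null set of pairs $(\bar H,p)$. The exceptional sets are semialgebraic, so Fubini's theorem applies to them.

Almost every $p$ is nonzero and, by Sard's theorem, a regular value of $q$. This gives $d\notin\operatorname{im}G$ and linear independence.

For fixed $p$, the value of (4.1) is concave in $\bar H$, and each solution $u$ provides the supergradient $\frac12uu^\top$. A finite concave function is differentiable almost everywhere. Hence the solution is unique up to sign for almost every $\bar H$.

The map $(u,\pi,\bar H,p)\mapsto(\hat Hu,\ q(u)-p)$ is a submersion where $u\ne0$. By the parametric Sard theorem, for almost every $(\bar H,p)$ the Lagrange system of (4.1) has a nonsingular Jacobian at all its solutions. At a minimizer this implies SOSC. So (R1) holds almost everywhere.

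The triples $(\hat H,u,\pi)$ with $\dim\ker\hat H=j$ and $u\in\ker\hat H$ form a manifold. Its dimension is smaller than that of the space of pairs $(\bar H,p)$ by $j(j+1)/2-j$, which is positive for $j\ge2$. The pair $(\bar H,p)$ is a polynomial function of the triple. So (R2) fails only on a null set.

With the other data fixed, $\chi$ is a nonconstant affine function of $f'''(0)$. This gives (R3).

(ii) The relaxation of (4.1) is a feasible semidefinite program with $\kappa$ equality constraints. Its dual corresponds to (1.6) and is strictly feasible, because $\bar H\succ0$. Hence the relaxation has a solution and no duality gap. By the Barvinok–Pataki bound [4, 20], a solvable semidefinite program with $\kappa$ equality constraints has a solution of rank $r$ with $r(r+1)/2\le\kappa$. For $\kappa\le2$ this means $r\le1$, and so $\vartheta_P=\vartheta_D$. ∎

### 4.2. Examples.

The first example shows that an arbitrarily small perturbation can produce recurring errors whose size does not decrease with $\varepsilon$.

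**EXAMPLE 4.2.** Consider

$$
\min x^3\quad\text{s.t.}\quad x^2-\varepsilon=0.
$$

Take $\bar\mu=1$, $X=[-\frac12,\frac12]$ and $\rho\ge2$. Here $S=[0,\infty)$ and $S^*=\{0\}$. The direction $d=-1$ is regular, and $a=1/2$.

A step from $\lambda$ minimizes $x^2(\lambda+x+\rho x^2/2)$. A nonzero minimizer is negative and gives a nonpositive value. If it is interior, it also satisfies $2\lambda+3x+2\rho x^2=0$, and these conditions imply $x\le-1/\rho$. So every iterate satisfies

$$
x^k=0\qquad\text{or}\qquad x^k\le-1/\rho .
$$

A zero iterate lowers the multiplier by $\rho\varepsilon$, and it is possible only if $\lambda\ge1/(2\rho)$. Hence $|x^k|\ge1/\rho$ infinitely often, for every $\varepsilon>0$.

In the setting of Theorem 3.4 the multipliers are bounded, so the means of $(x^k)^2$ tend to $\varepsilon$. The bursts therefore have upper frequency at most $\rho^2\varepsilon$, and neither term in Theorem 3.4(ii) can be dropped.

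The next example shows that the bound $\kappa\le2$ in Proposition 4.1(ii) is sharp.

**EXAMPLE 4.3.** Let $n=m=l=3$ and

$$
f(x)=6x_1x_2+6x_1x_3+4x_2x_3+x_1^3,\qquad g_i(x)=x_i^2,\qquad d=-(1,1,1)/\sqrt3 .
$$

SOSC holds at $\bar\mu=(7,7,7)$. The model is a weighted maximum cut problem on a triangle. Its solutions are $\pm3^{-1/4}(1,-1,-1)$, with multiplier $\nu^*=(6,1,1)$. The eigenvalues of $\hat H$ are $-2$, $0$ and $18$, and $\chi=\bar u_1^3\ne0$. Thus $d$ is regular and $a=1$.

With inequality constraints, a gap can occur even when $\mathcal M$ is bounded. The following construction uses rotated quadratic forms, as in [2].

**EXAMPLE 4.4.** In polar coordinates $(x_1,x_2)=t(\cos\varphi,\sin\varphi)$, define the quadratic forms

$$
q_j=t^2\big(\cos(2\varphi-2\pi j/3)-\tfrac14\big),\quad j=1,2,3,\qquad q_4=t^2 .
$$

Let $l=0$, $f(x)=x_3$ and $g_j(x)=q_j(x_1,x_2)-x_3$. The Mangasarian–Fromovitz condition holds, $\mathcal M$ is the unit simplex, and SOSC holds at $\bar\mu=(0,0,0,1)$.

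Take $d=(0,0,0,-1)$. Since $\max_{j\le3}q_j\ge t^2/4$, we have $\vartheta_P=0$. Taking traces shows that $\nu_4\ge1/5$ on $S$, and equality is attained with $\nu_1=\nu_2=\nu_3$. Hence $\vartheta_D=-1/5$. Both values are continuous in $d$, so Theorem 3.4(iv) applies to all nearby directions.

### 4.3. Comparison with the classical theory and with variable penalties.

For fixed small $\varepsilon$ and regular $d$, problem (1.1) satisfies the classical assumptions at $x_\varepsilon$. Case 1 in the proof of Theorem 3.6 is the familiar computation with the Hessian of the value function [5, Chap. 2]. The classical argument keeps the constraint residual inside a ball on which that function is smooth. Here the ball has radius of order $\varepsilon$, while $\|\bar\mu-\mu_\varepsilon\|$ stays bounded away from zero. That argument would therefore require $\rho$ of order $1/\varepsilon$ for a start near $\bar\mu$.

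Case 2 shows that the order $\varepsilon^{-1/2}$ suffices when the relaxation is exact. The price is a slower contraction in (3.13). By Theorem 3.3(ii), a number of iterations of order $1/(\rho\varepsilon)$ is unavoidable when $\omega$ is small and $\mu^0$ is near $\bar\mu$.

Theorem 3.6(i) is a statement about a single subproblem, with an arbitrary multiplier estimate. It therefore applies to every rule for updating or safeguarding the multipliers and the penalty parameters. To reduce the infeasibility below $c\varepsilon$ with subproblems solved as in (1.3), any such rule must produce some $\rho_k>c\varepsilon^{-a}$. In particular, the boundedness of the penalty parameters in [11, Corollary 4.1] cannot be uniform over nearby problems.

Replacing global by local minimization does not restore convergence to $x_\varepsilon$. Suppose that $x^{k+1}\to x_\varepsilon$, where $x^{k+1}$ is a local minimizer of a subproblem with $\rho_k\le c\varepsilon^{-a}$. Stationarity and linear independence give $\mu^{k+1}\to\mu_\varepsilon$. Passing to the limit in the second-order necessary condition shows that the Hessian in Theorem 3.6(i) is positive semidefinite for $\rho=c\varepsilon^{-a}$, a contradiction.

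## 5. Concluding remarks.

Under SOSC alone, the fast convergence of the method of multipliers survives a shift of size $\varepsilon$ for a number of iterations of order $1/(\rho\varepsilon)$. When $\omega$ is small and $S^*$ is nonempty and bounded, the later behavior is governed by the convex relaxation of a quadratic model. For equality constraints and regular directions, exactness of this relaxation decides whether the required penalty parameter grows like $\varepsilon^{-1/2}$ or like $\varepsilon^{-1}$.

For inequality constraints we have proved the drift and averaging results, and nonconvergence in the presence of a gap, but we have not determined the threshold. Nonregular directions, inexact subproblem solutions, and perturbations of the derivatives of the data also remain to be studied.
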